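\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\gX}{\mathcal{X}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\sE}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{desideratum}{Desideratum}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Inertia Identifies Continuous Latent Actions from Video Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

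\begin{document}
\maketitle

\begin{abstract}
We prove that continuous actions can be identified from action-free video, under unknown nonlinear dynamics and random distractors of any magnitude. The source of identifiability is inertia: the experts are soft-optimal and pay a cost for changing their action. If the action set is a polytope and the action is determined by two consecutive frames, then, under conditions on which transitions are possible, every solution of a likelihood-based latent action objective recovers the action up to one state-independent map. Each video may come from a different unlabeled expert, with its own unknown reward and its own unknown cost. For a single expert, three frames suffice and two do not. For quadratic costs on a box, each coordinate of the action is recovered up to sign and order. With a single expert, the squared error after $n$ clips is then of order $n^{-2/3}$, with a constant polynomial in the action dimension, and this rate is optimal.
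\end{abstract}

\section{Introduction \& background}

Videos of skilled behavior are plentiful, while recordings of the underlying actions are scarce. \emph{Latent action policy learning} (LAPO)~\cite{schmidt} and its large-scale descendants~\cite{bruce,ye} therefore infer the actions. An \emph{inverse dynamics model} (IDM) maps two consecutive frames $(x,x')$ to a code $\hat a$, and a \emph{forward dynamics model} (FDM) predicts $x'$ from $(x,\hat a)$. A policy is trained to output the code, and a few labeled transitions are used to translate codes into real actions. The translation is cheap only if a code means the same action in every state.

Lachapelle~\cite{lachapelle} formalized this requirement and proved that an entropy-regularized LAPO objective meets it when there are finitely many actions and the dynamics are deterministic. The proof uses both restrictions. Determinism leaves nothing but the action for the code to describe, and finiteness prevents the meaning of the code from drifting continuously with the state. In robotics neither restriction holds, and both failures are observed: latent actions absorb distractors~\cite{nikulin}, and continuous latent actions change meaning between contexts~\cite{olaf}.

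Existing theory addresses this only in part. Zhang et al.~\cite{zhang} and Lee et al.~\cite{lee} analyze linear models, in which they explain the failures and study remedies based on augmentations, paired views or supervision. Schur~\cite{schur} allows general stochastic dynamics, but needs a finite action set and videos tagged by demonstrators whose policies are sufficiently scattered at every state. We know of no published guarantee for continuous actions under nonlinear dynamics with distractors that uses nothing but the video.

We obtain one from a common property of controllers: they avoid abrupt changes of action. Penalties on the action rate are, for instance, a standard part of the reward in legged locomotion~\cite{rudin}. Such inertia has two effects. First, given the current frame, the action is the only part of the next transition that depends on the past, which separates it from noise. Second, the interaction between consecutive actions equips the action set with a geometry that is the same in every state. The code can then drift only along symmetries of this geometry, and we show that a polytope has finitely many, whatever the cost.

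\medskip
\noindent\textbf{Contributions.} We describe a process generating videos from an unlabeled population of experts with inertia (Section~\ref{sec:dgp}), adapt the desiderata of~\cite{lachapelle} to it (Section~\ref{sec:desiderata}) and state a learning objective (Section~\ref{sec:objective}). We exhibit the obstructions to identifiability (Section~\ref{sec:unident}) and prove that, once they are excluded, all solutions of the objective satisfy the desiderata (Theorem~\ref{thm:main}). For quadratic costs we also determine the optimal rate of convergence (Theorem~\ref{thm:rate}).

\medskip
\noindent\textbf{Related techniques.} Isolating the interaction term of a log-density is a familiar step in nonlinear ICA with temporal dependence~\cite{hyvarinen}. Zimmermann et al.~\cite{zimmermann} identify latent variables on a convex body by showing that the learned map is an isometry, and symmetries of polytopes govern identifiability in~\cite{tatli}. These works have one mixing function, whereas here each state has its own and the difficulty is to align them. Reordering a history to cancel unobserved heterogeneity comes from panel logit models with \emph{observed} choices~\cite{chamberlain,agl}, and is related to de Finetti's theorem for Markov chains~\cite{diaconis}. The twist condition and the cross-difference are borrowed from optimal transport~\cite{mccann}. One step of Proposition~\ref{prop:rigid} adapts the iteration argument of Cartan's uniqueness theorem; see also~\cite{bochner}.

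\section{Identifiability analysis of LAPO with inertia}

\subsection{Data-generating process}\label{sec:dgp}

Frames lie in a closed set $\gX\subseteq\sR^d$. Actions lie in a known compact convex set $\gA\subseteq\sR^m$ with nonempty interior, such as the box $[-1,1]^m$, and $da$ denotes the uniform distribution on $\gA$. The dynamics are
\[
x_{t+1}=g(x_t,a_t,\eps_t),
\]
where $g$ is continuous and each $\eps_t$ is drawn, independently of the past, from a fixed law of full support on a separable metric space. The noise may be of any size and may interact with the state and the action.

Each video is produced by one hidden expert $z$ from a compact metric space $\gZ$. The triple $(z,x_0,a_0)$ has a positive continuous density $p_0$ with respect to $\omega\otimes\mu\otimes da$, where $\omega$ and $\mu$ are probability measures of full support on $\gZ$ and $\gX$. For $t\ge1$, given the past, $a_t$ has density $\pi_z(\cdot\mid x_t,a_{t-1})$, where
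\begin{equation}\label{eq:policy}
\pi_z(a\mid x,b)=\exp\big(Q_z(x,a)-c_z(b,a)-V_z(x,b)\big).
\end{equation}
Here $Q$ is an arbitrary continuous function of $(z,x,a)$, $V$ is the normalizer, and $c_z(b,a)$ is the cost of switching from $b$ to $a$. We require the costs to be twisted.

\begin{definition}[Twisted costs]
The costs are \emph{twisted} if each $c_z$ is $C^1$ on a neighborhood of $\gA\times\gA$, the value and the gradient of $c_z(b,a)$ are continuous on $\gZ\times\gA\times\gA$, and all the maps $a\mapsto\nabla_bc_z(b,a)$ and $b\mapsto\nabla_ac_z(b,a)$ are injective on $\gA$.
\end{definition}

Any strictly convex $C^1$ function of $a-b$ qualifies. We call a cost \emph{quadratic} if it equals $\frac12(a-b)^\top C(a-b)$ for a symmetric positive definite $C$.

The form \eqref{eq:policy} is a consequence of optimality. Suppose expert $z$ maximizes the entropy-regularized, $\gamma$-discounted sum of $r_z(x_t,a_t)-c_z(a_{t-1},a_t)$, for any bounded continuous reward $r$. By the soft Bellman equation~\cite{haarnoja} on the state $(x,b)$, the optimal policy is proportional to
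\[
\exp\big(r_z(x,a)-c_z(b,a)+\gamma\,\sE_\eps V_z(g(x,a,\eps),a)\big).
\]
The continuation value does not involve $b$, so this policy has the form \eqref{eq:policy} for all dynamics.

\medskip
\noindent\textbf{Path notation.} A \emph{transition} is a pair $(x,x')$ with $x'$ in the closure of the set of values of $g(x,\cdot,\cdot)$. A \emph{path} of length $n$ is a sequence $x_{0:n}$ whose consecutive pairs are transitions. It is a \emph{loop} at $x$ if $n\geq 1$ and $x_0=x_n=x$.

\subsection{Desiderata}\label{sec:desiderata}

An IDM $\hat f:\gX\times\gX\to\gA$ assigns to the action $a$ the code
\[
v(x,a,\eps):=\hat f(x,g(x,a,\eps)).
\]
Fix a region of interest $\gX_0\subseteq\gX$, which may be all of $\gX$. For $x\in\gX_0$, the three requirements of~\cite{lachapelle} take the following form.

\begin{desideratum}[Determinism]\label{des:1}
The code ignores the noise: $v(x,a,\eps)=v_x(a)$.
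\end{desideratum}
\begin{desideratum}[Disentanglement]\label{des:2}
The code ignores the state: $v_x=v$.
\end{desideratum}
\begin{desideratum}[Informativeness]\label{des:3}
Different actions receive different codes: $v$ is injective.
\end{desideratum}

\noindent\textbf{Statistical efficiency.} When the desiderata hold, labels are needed only to learn $v^{-1}$, a function of $m$ variables, instead of a function of the frames. If $v$ is known to belong to a finite set of affine maps, one labeled transition from $\gX_0$ determines it, unless the action falls in the null set where two of these maps agree.

\subsection{A formal LAPO objective with inertia}\label{sec:objective}

\begin{definition}[Hypothesis space]
A \emph{model} consists of a continuous IDM $\hat f:\gX\times\gX\to\gA$ and a process as in Section~\ref{sec:dgp} on the same $\gX$ and $\gA$. All other ingredients are free and carry a hat: the FDM $\hat g$ and its noise $\hat\eps$, the population $(\hat\gZ,\hat\omega)$, the initial law, the function $\hat Q$ and the twisted costs $\hat c$.
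\end{definition}

Let $p$ and $\hat p$ be the laws of the video under the truth and the model. Given clips of lengths up to $T\in\{1,2,\dots,\infty\}$ and a weight $\beta>0$, the population problem is
\begin{equation}\label{eq:problem}
\min_{\text{models}}\ \sum_{n=1}^{T}2^{-n}\KL\big(p(x_{0:n})\,\|\,\hat p(x_{0:n})\big)
+\beta\,\sE\big\|\hat f(x,\hat g(x,\hat a,\hat\eps))-\hat a\big\|^2 .
\end{equation}
In the last term $x\sim p(x_0)$, $\hat a\sim da$ and $\hat\eps$ are independent. The case $T=\infty$ means that clips of every finite length occur. The first term is maximum likelihood. It trains the FDM and the latent policy together, whereas LAPO trains them one after the other. The second term asks the IDM to invert the FDM, and plays the part of the entropy regularizer of~\cite{lachapelle}.

\subsection{Potential sources of unidentifiability}\label{sec:unident}

The following examples have a single expert.

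\begin{example}[Two frames]\label{ex:two}
Let $\gX$ be the torus $(\sR/4\mathbb Z)^2$, $\gA=[-1,1]$, $Q=0$ and $c(b,a)=(a-b)^2/2$. The actions form a Markov chain. Let $a_0$ and the $\eps_t$ follow its stationary law, and let $x_0$ be uniform and independent of them. The dynamics $x+(a,\eps)$ and $x+(\eps,a)$ give every pair $(x_t,x_{t+1})$ the same law. So no method trained on pairs can tell the action from the distractor.
\end{example}

For the next three examples, let $x=(s,y)\in[0,1]\times\sR^m$, where $s$ is a static background, and let $g(x,a)=(s,y+a)$. Given a smooth family $\psi_s$ of diffeomorphisms of $\gA$, relabel the action as $\hat a=\psi_s(a)$ and set $\hat g(x,\hat a)=g(x,\psi_s^{-1}\hat a)$. The video is unchanged, and Desideratum~\ref{des:2} fails if $\psi_s$ varies with $s$. The Jacobian of $\psi_s$ can be absorbed in $\hat Q$, so the relabeled policy has the form \eqref{eq:policy}, except that its cost $c(\psi_s^{-1}\hat b,\psi_s^{-1}\hat a)$ may depend on $s$.

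\begin{example}[No inertia]
If $c=0$ is allowed, or if costs may depend on the frame, every such relabeling is admissible, however long the videos are.
\end{example}

\begin{example}[The frame reveals the previous action]\label{ex:reveal}
Replace the dynamics by $g(x,a)=(s,a)$ on $[0,1]\times\gA$. The previous action is now a function of the frame, so any cost can be absorbed in $\hat Q$. Again every relabeling is admissible.
\end{example}

\begin{example}[Symmetric action sets]\label{ex:ball}
An \emph{affine symmetry} of $\gA$ is an affine bijection of $\gA$. With the origin at the centroid, these maps form a compact linear group, which preserves some positive definite form $C$. If the group is infinite, it contains a nontrivial one-parameter subgroup $\psi_s$. Relabeling by $\psi_s$ leaves the quadratic cost with matrix $C$ unchanged, so it is admissible.

A static background is not essential. Consider a rigid body with orientation $x\in SO(3)$, driven by a body-frame angular velocity $a$ in the unit ball: $x'=x\exp([a]_\times)$. The world-frame velocity $\hat a=xa$ also equals $x'a$. Hence $\|\hat a_t-\hat a_{t-1}\|=\|a_t-a_{t-1}\|$, and with $C=I$ the video does not reveal which of the two is the action.
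\end{example}

\subsection{Main identifiability result}\label{sec:main}

Our first assumption extends the injectivity assumption of~\cite{lachapelle} to noisy dynamics. It is necessary when $\gX_0=\gX$: if a continuous IDM satisfies the desiderata, then $v^{-1}\circ\hat f$ recovers the action.

\begin{assumption}[Decodability]\label{ass:decode}
There is a continuous $f:\gX\times\gX\to\gA$ with $f(x,g(x,a,\eps))=a$ for all $x,a,\eps$.
\end{assumption}

The truth is then itself a model, so Problem~\eqref{eq:problem} has minimum zero. The next assumption excludes Example~\ref{ex:reveal}.

\begin{assumption}[Hidden previous action]\label{ass:past}
For every $x\in\gX_0$, the set of actions that can lead to $x$, namely $U_x:=\{f(y,x):(y,x)\text{ is a transition}\}$, has nonempty interior.
\end{assumption}

The clip length that we need depends on how much the experts differ.

\begin{assumption}[Clip length]\label{ass:length}
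One of the following holds.
\begin{itemize}
\item[(a)] There is a single expert, and $T\ge2$.
\item[(b)] The experts share one cost, every transition out of a state of $\gX_0$ lies on a loop of length at most $\tau$, and $T\ge2\tau+2$.
\item[(c)] The experts are arbitrary, every transition into or out of a state of $\gX_0$ lies on a loop, and $T=\infty$.
\end{itemize}
In case (a) the models are also restricted to a single expert, and in case (b) to a shared cost.
\end{assumption}

The last two assumptions are used to compare different states. The second is needed only for non-quadratic costs.

\begin{assumption}[Connectedness]\label{ass:connected}
The set $\gX_0$ is connected.
\end{assumption}

\begin{assumption}[Any action can precede any state]\label{ass:onto}
For all $x\in\gX_0$ and $b\in\gA$ there is a transition $(y,x)$ with $y\in\gX_0$ and $f(y,x)=b$.
\end{assumption}

As an illustration, let a robot have pose $y$ in a connected Lie group, with $y'=y\exp(\sum_ia_i\xi_i)$ for $a\in[-1,1]^m$ and small, linearly independent generators $\xi_i$. Let a distractor $e\in\sR^k$ move to a continuous function of $(y,e,a)$ plus nondegenerate Gaussian noise. Let the frame be the image of $(y,e)$ under an unknown closed embedding. Then Assumptions~\ref{ass:decode}, \ref{ass:past}, \ref{ass:connected} and~\ref{ass:onto} hold with $\gX_0=\gX$, and the loop conditions hold with $\tau=2$.

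\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:decode}--\ref{ass:length} hold, and consider any solution of Problem~\eqref{eq:problem}.
\begin{enumerate}
\item Desideratum~\ref{des:1} holds. More precisely, for each $x\in\gX_0$ there is a homeomorphism $v_x$ of $\gA$ such that
\[
\hat f(x,g(x,a,\eps))=v_x(a)\quad\text{for all }a,\eps .
\]
Moreover, $\hat g(x,v_x(a),\hat\eps)$ has the same law as $g(x,a,\eps)$ for every $a$.
\item Suppose also that Assumption~\ref{ass:connected} holds, that the true and learned costs are quadratic, and that $\gA$ has finitely many affine symmetries. Then all $v_x$ equal one affine symmetry $v$, so Desiderata~\ref{des:2} and~\ref{des:3} hold. For $\gA=[-1,1]^m$, $v$ is a signed permutation of the coordinates.
\item Suppose instead that Assumptions~\ref{ass:connected} and~\ref{ass:onto} hold and that $\gA$ is a polytope. Then, for arbitrary twisted costs, all $v_x$ equal one homeomorphism $v$, so Desiderata~\ref{des:2} and~\ref{des:3} hold.
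\end{enumerate}
\end{theorem}

The proof is in the appendix. The theorem makes no genericity assumption on rewards, costs or dynamics, and no diversity assumption on the experts. By Example~\ref{ex:two}, the three frames of case (a) are the fewest possible. By Example~\ref{ex:ball}, the second statement characterizes the action sets for which all quadratic costs give identifiability.

\subsection{Finite-sample guarantee}\label{sec:rate}

Theorem~\ref{thm:main} uses the corners of $\gA$, whose neighborhoods can have probability exponentially small in $m$. We now show that a polynomial number of clips nevertheless suffices.

In this section $\gA=[-1,1]^m$, there is one expert, costs are quadratic, and all models have zero regularizer in \eqref{eq:problem}. A positive density on $\gA$ is \emph{$K$-regular} if changing one coordinate changes its logarithm by at most $K$. A model is $K$-regular if all its densities $\hat\pi(\cdot\mid x,\hat b)$ are. Write $u=(x_0,x_1)$. Let $P_u$ be the true law of $x_2$ given $u$, and let $\hat P_u$ be the law of $\hat g(x_1,\hat a,\hat\eps)$ for $\hat a\sim\hat\pi(\cdot\mid x_1,\hat f(u))$. We measure prediction error and representation error by
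\[
\bar h^2:=\sE\,H^2(P_u,\hat P_u),\qquad
\mathrm{err}(\hat f):=\min_S\ \sE\|\hat f(x_1,x_2)-Sa_1\|^2 .
\]
Here $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and $S$ ranges over signed permutation matrices. Note that one $S$ must serve for all states.

\begin{assumption}[Quantitative conditions]\label{ass:quant}
The class $\gM$ consists of $K$-regular models and contains the truth. Furthermore:
\begin{itemize}
\item[(i)] the true cost matrix satisfies $C\succeq\lambda I$, with $\lambda>0$;
\item[(ii)] given $x_1$ and the other coordinates of $a_0$, each coordinate of $a_0$ has variance at least $\sigma^2>0$;
\item[(iii)] $\Var\chi(u)\le C_P\,\sE|\nabla\chi|^2(u)$ for all bounded Lipschitz $\chi$ on the support of $u$, where $|\nabla\chi|$ is the local Lipschitz constant;
\item[(iv)] for each IDM in $\gM$, the law of $(f(x_1,x_2),\hat f(x_1,x_2))$ under $P_u$ is $L$-Lipschitz in $u$ on this support, for the Wasserstein distance $W_2$.
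\end{itemize}
\end{assumption}

These conditions quantify, in order, twist, Assumption~\ref{ass:past}, connectedness and continuity. We write $\lesssim$ for an inequality up to a factor that depends only on $K$.

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass:quant}, the following hold.
\begin{enumerate}
\item Every model in $\gM$ satisfies
\[
\mathrm{err}(\hat f)\lesssim m^8(1+C_PL^2)\Big(\frac{\bar h^2}{\lambda^2\sigma^2}\Big)^{2/3}.
\]
If $\gM$ is finite, a maximizer of the likelihood of $x_2$ given $u$ over $n$ independent clips has $\bar h^2\le2\log(|\gM|/\delta)/n$ with probability at least $1-\delta$.
\item If $\mathrm{err}(\hat f)\le e^{-K}/48$, then $O_K(\log(2m/\delta))$ labeled transitions recover the best $S$ with probability at least $1-\delta$.
\item The exponent $2/3$ is optimal. There are absolute constants $K,\lambda,\sigma,C_P,L,c_0>0$ such that, for every $n$, some class of two models with $m=1$ satisfies Assumption~\ref{ass:quant} whichever of them is true, and every estimator has $\mathrm{err}\ge c_0n^{-2/3}$ with probability at least $1/4$ under one of them.
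\end{enumerate}
\end{theorem}

The frame dimension $d$ enters only through $C_P$, $L$ and $\log|\gM|$. We have not optimized the power of $m$.

\begin{remark}[Limitations]
The frame must be a Markov state of the environment, so a second agent with inertia would have to be counted as part of the action. The results concern global optima. Theorem~\ref{thm:rate} does not cover hidden experts: in that case our proof uses paths that revisit a state, and we do not know whether polynomially many clips suffice.
\end{remark}

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}

We first turn equality of video laws into an identity between the true and learned costs (Lemmas~\ref{lem:factor} and~\ref{lem:match}). This identifies the action at each state (Lemma~\ref{lem:state}). We then show that the remaining ambiguity is finite (Proposition~\ref{prop:rigid}). We use \emph{invariance of domain}~\cite[Theorem 2B.3]{hatcher}: a continuous injection from an open subset of $\sR^m$ into $\sR^m$ has open image. In particular, a homeomorphism of $\gA$ preserves its interior and its boundary.

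Throughout, Assumptions~\ref{ass:decode}--\ref{ass:length} hold and a solution of Problem~\eqref{eq:problem} is fixed. Its loss is zero, so $p(x_{0:n})=\hat p(x_{0:n})$ for all finite $n\le T$. The integrand of the regularizer is continuous and is integrated against a law of full support, so $\hat f(x,\hat g(x,\hat a,\hat\eps))=\hat a$ everywhere.

Let $R_x$ be the law of $g(x,a,\eps)$ for $a\sim da$. The transitions are exactly the pairs $(x,x')$ with $x'$ in the support of $R_x$. For any $x_{0:n}\in\gX^{n+1}$ with $n\ge1$, put $a_t=f(x_t,x_{t+1})$ and
\[
\Lambda_z(x_{0:n}):=\sum_{t=1}^{n-1}\log\pi_z(a_t\mid x_t,a_{t-1}),\qquad
F(x_{0:n}):=\int p_0(z,x_0,a_0)\,e^{\Lambda_z(x_{0:n})}\,\omega(dz).
\]
Also put $F(x_0):=\iint p_0(z,x_0,a)\,\omega(dz)\,da$. These functions are continuous, and $F>0$. The true process has density $p_0e^{\Lambda_z}$ with respect to the process in which $z\sim\omega$, $x_0\sim\mu$ and the actions $a_t\sim da$ are independent. Integrating out $z$ gives
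\begin{equation}\label{eq:density}
p(dx_{0:n})=F(x_{0:n})\,\mu(dx_0)\,R_{x_0}(dx_1)\cdots R_{x_{n-1}}(dx_n).
\end{equation}
The same holds for the model, with hats. The kernels $R_x$ and $\hat R_x$ need not have Lebesgue densities, and loops usually form a null set. The next lemma provides an identity that is valid on every path.

\begin{lemma}\label{lem:factor}
The truth and the model have the same transitions. Let $G=F/\hat F$ and $\rho(x,x')=G(x,x')/G(x)$. Then every path of length $n\le T$ satisfies
\[
G(x_{0:n})=G(x_0)\prod_{t=0}^{n-1}\rho(x_t,x_{t+1}).
\]
\end{lemma}

\begin{proof}
We first check that every path $x_{0:n}$ lies in the support of \eqref{eq:density}. Take open neighborhoods $N_t$ of the $x_t$. For open $N$, the map $y\mapsto R_y(N)$ is lower semicontinuous by Fatou's lemma. So, going backward from $t=n-1$, we can shrink $N_t$ until $R_y(N_{t+1})>0$ for all $y\in N_t$. As $\mu(N_0)>0$ and $F>0$, the set $\prod_tN_t$ has positive probability.

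Now let $n<T$, and let $\chi$ be continuous with compact support. The two sides of
\begin{equation}\label{eq:predictive}
\int\chi(x')\frac{F(x_{0:n},x')}{F(x_{0:n})}R_{x_n}(dx')
=\int\chi(x')\frac{\hat F(x_{0:n},x')}{\hat F(x_{0:n})}\hat R_{x_n}(dx')
\end{equation}
are versions of $\sE[\chi(x_{n+1})\mid x_{0:n}]$, so they agree almost surely. Both are continuous in $x_{0:n}$, by continuity of $g$ and $\hat g$ and dominated convergence. Hence they agree on every path. Since $\chi$ is arbitrary,
\[
\hat R_{x_n}(dx')=\frac{G(x_{0:n},x')}{G(x_{0:n})}\,R_{x_n}(dx').
\]
For $n=0$ this reads $\hat R_x=\rho(x,\cdot)R_x$ for all $x$, so the two kernels have the same supports. For general $n$, we obtain two continuous densities of $\hat R_{x_n}$ with respect to $R_{x_n}$. They agree on the support, so $G(x_{0:n+1})=G(x_{0:n})\rho(x_n,x_{n+1})$ along paths.
\end{proof}

Let $I_x$ and $O_x$ be the sets of transitions into and out of $x$. The \emph{cross-difference} of a cost $c$ is
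\[
\Delta c(b,b';a,a'):=c(b,a)-c(b,a')-c(b',a)+c(b',a').
\]
We say that $z\in\gZ$ and $\hat z\in\hat\gZ$ \emph{match at $x$} if, for all $\iota,\iota'\in I_x$ and $o,o'\in O_x$,
\begin{equation}\label{eq:match}
\Delta c_z\big(f(\iota),f(\iota');f(o),f(o')\big)
=\Delta\hat c_{\hat z}\big(\hat f(\iota),\hat f(\iota');\hat f(o),\hat f(o')\big).
\end{equation}

\begin{lemma}\label{lem:match}
At each $x\in\gX_0$, every $z$ matches some $\hat z$, and every $\hat z$ matches some $z$.
\end{lemma}

\begin{proof}
We write concatenation of paths as juxtaposition, and abbreviate $c_z(f(\iota),f(o))$ to $c_z(\iota,o)$, and likewise with hats.

\emph{Case (a).} By \eqref{eq:policy}, $\log F(\iota o)+c(\iota,o)$ is a function of $\iota$ plus a function of $o$. So is $\log\hat F(\iota o)+\hat c(\iota,o)$, and so is $\log G(\iota o)$ by Lemma~\ref{lem:factor}. Hence $c(\iota,o)-\hat c(\iota,o)$ has this form as well, and its cross-difference vanishes.

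\emph{Swapping two loops.} Let $\iota\in I_x$ and $o\in O_x$. Let $\ell_1,\ell_2$ be loops at $x$, with first transitions $o_1,o_2$ and last transitions $\iota_1,\iota_2$. In any path that contains the segment $\iota\ell_1\ell_2o$, replace it by $\iota\ell_2\ell_1o$. The initial transition and the multiset of transitions are unchanged, so $G$ is unchanged if the length is at most $T$. In $\Lambda_z$, the junctions $(\iota,o_1),(\iota_1,o_2),(\iota_2,o)$ are replaced by $(\iota,o_2),(\iota_2,o_1),(\iota_1,o)$. At a junction, $Q_z$ depends only on the outgoing transition and $V_z$ only on the incoming one, so these terms cancel. Thus $\Lambda_z$ increases by
\[
s_z(\iota):=c_z(\iota,o_1)-c_z(\iota,o_2)+\big[c_z(\iota_1,o_2)+c_z(\iota_2,o)-c_z(\iota_2,o_1)-c_z(\iota_1,o)\big].
\]
The bracket does not depend on $\iota$. Therefore
\begin{equation}\label{eq:swap}
s_z(\iota)-s_z(\iota')=\Delta c_z\big(f(\iota),f(\iota');f(o_1),f(o_2)\big),
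\end{equation}
and likewise with hats. In cases (b) and (c), any $o_1,o_2\in O_x$ begin loops at $x$. It remains to find pairs $(z,\hat z)$ with $s_z=\hat s_{\hat z}$.

\emph{Case (b).} Choose $\ell_1,\ell_2$ of length at most $\tau$. Since $s_z=s$ does not depend on $z$, we have $F(\iota\ell_2\ell_1o)=e^{s(\iota)}F(\iota\ell_1\ell_2o)$, and likewise with hats. Both paths have length at most $2\tau+2\le T$, so they have the same value of $G$. Hence $s=\hat s$.

\emph{Case (c).} Fix a loop $\ell_0$ at $x$. For each loop $\ell$ at $x$ define
\[
W_z(\ell):=\Lambda_z(\ell_0\ell\ell_0)-\Lambda_z(\ell_0),\qquad
\hat W_{\hat z}(\ell):=\hat\Lambda_{\hat z}(\ell_0\ell\ell_0)-\hat\Lambda_{\hat z}(\ell_0)+\sum_{e}\log\rho(e),
\]
where $e$ runs over the transitions of $\ell\ell_0$, with multiplicity. Take loops $\ell^1,\dots,\ell^N$ at $x$ and integers $n_1,\dots,n_N\ge0$. On the path $\ell_0(\ell^1\ell_0)^{n_1}\cdots(\ell^N\ell_0)^{n_N}$, the function $\Lambda_z$ equals $\Lambda_z(\ell_0)+\sum_jn_jW_z(\ell^j)$. So Lemma~\ref{lem:factor} gives
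\[
\int\prod_{j}e^{n_jW_z(\ell^j)}\,\omega_0(dz)=\int\prod_{j}e^{n_j\hat W_{\hat z}(\ell^j)}\,\hat\omega_0(d\hat z).
\]
Here $\omega_0$ and $\hat\omega_0$ have positive continuous densities with respect to $\omega$ and $\hat\omega$, and do not depend on the $n_j$.

Consider the images of $\omega_0$ and $\hat\omega_0$ under the continuous maps $z\mapsto(e^{W_z(\ell^j)})_j$ and $\hat z\mapsto(e^{\hat W_{\hat z}(\ell^j)})_j$. They are compactly supported and have the same moments, so they are equal by the Weierstrass theorem. Their supports are the ranges of the two maps, because $\gZ$ and $\hat\gZ$ are compact and the measures have full support. So the ranges coincide.

Fix $z$. We have shown that the closed sets $\{\hat z:\hat W_{\hat z}(\ell)=W_z(\ell)\}$, indexed by the loops at $x$, have the finite intersection property. By compactness, some $\hat z$ belongs to all of them. In the same way, each $\hat z$ has such a partner $z$. For such a pair and for $\iota\in I_x$, choose a loop $\ell_3$ at $x$ that ends with $\iota$, and let $o$ be the first transition of $\ell_0$. The terms in $\rho$ cancel, and
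\[
s_z(\iota)=W_z(\ell_3\ell_2\ell_1)-W_z(\ell_3\ell_1\ell_2)
=\hat W_{\hat z}(\ell_3\ell_2\ell_1)-\hat W_{\hat z}(\ell_3\ell_1\ell_2)=\hat s_{\hat z}(\iota).
\]
By \eqref{eq:swap}, $z$ and $\hat z$ match.
\end{proof}

We will use the following consequence of twist.
\begin{itemize}
\item[($\ast$)] If $\Delta c(b,b';a,a')=0$ for all $b,b'$ in a set with nonempty interior, then $a=a'$. The same holds with the two pairs exchanged.
\end{itemize}
Indeed, $c(\cdot,a)-c(\cdot,a')$ is then constant on an open set, on which $\nabla_bc(b,a)=\nabla_bc(b,a')$.

\begin{lemma}\label{lem:state}
For each $x\in\gX_0$ there are a homeomorphism $v_x$ of $\gA$ and a continuous injection $w_x:U_x\to\gA$ such that $\hat f=v_x\circ f$ on $O_x$ and $\hat f=w_x\circ f$ on $I_x$. The set $w_x(U_x)$ has nonempty interior.
\end{lemma}

\begin{proof}
Let $c$ and $\hat c$ be the costs of a pair that matches at $x$. We have $f(O_x)=\gA$. Since the truth and the model have the same transitions, also $\hat f(O_x)=\gA$.

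Let $D_0(b,b'):=\max_{a,a'}\Delta c(b,b';a,a')$, the oscillation of $c(b,\cdot)-c(b',\cdot)$. By ($\ast$), $D_0$ is a metric. It is continuous on a compact set, so it induces the usual topology. Define $\hat D_0$ from $\hat c$ in the same way. Maximizing \eqref{eq:match} over $o$ and $o'$ gives
\[
D_0(f(\iota),f(\iota'))=\hat D_0(\hat f(\iota),\hat f(\iota')).
\]
So $w_x(f(\iota)):=\hat f(\iota)$ is a well-defined isometry from $(U_x,D_0)$ into $(\gA,\hat D_0)$, and hence a continuous injection. By Assumption~\ref{ass:past} and invariance of domain, $\hat f(I_x)=w_x(U_x)$ has nonempty interior.

Now fix $o,o'\in O_x$. By ($\ast$), the left side of \eqref{eq:match} vanishes for all $\iota,\iota'$ if and only if $f(o)=f(o')$. Likewise, the right side vanishes for all $\iota,\iota'$ if and only if $\hat f(o)=\hat f(o')$. So $v_x(f(o)):=\hat f(o)$ is a well-defined bijection of $\gA$. It satisfies
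\begin{equation}\label{eq:v}
v_x(a)=\hat f(x,g(x,a,\eps))\quad\text{for every }\eps .
\end{equation}
Hence it is continuous, and a homeomorphism by compactness.
\end{proof}

For a pair that matches at $x$, the identity \eqref{eq:match} now reads
\begin{equation}\label{eq:conj}
\Delta c_z(b,b';a,a')=\Delta\hat c_{\hat z}(w_xb,w_xb';v_xa,v_xa'),\qquad b,b'\in U_x,\quad a,a'\in\gA .
\end{equation}
A pair $(\phi,\psi)$ of homeomorphisms of $\gA$ acts on functions of four actions by sending $k$ to $k(\phi\,\cdot,\phi\,\cdot;\psi\,\cdot,\psi\,\cdot)$. The pairs that map the set $\{\Delta c_z:z\in\gZ\}$ onto itself form a group. Let $\Gamma$ be the group of their second components $\psi$.

\begin{proposition}[Rigidity]\label{prop:rigid}
If $\gA$ is a polytope and the costs are twisted, then $\Gamma$ is finite.
\end{proposition}

\begin{proof}
\emph{Step 1: charts.} Fix one cost $c$ of the family and a point $a_*\in\gA$. By twist and invariance of domain, the range of $b\mapsto\nabla_ac(b,a_*)$ has nonempty interior. So we can choose $m$ pairs $(b_j,b_j')$ such that
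\[
\Phi(a):=\big(c(b_j,a)-c(b_j',a)\big)_{j=1}^m
\]
has an invertible Jacobian $J\Phi(a_*)$. By the inverse function theorem, $\Phi$ is a $C^1$ diffeomorphism on a neighborhood of $a_*$ in $\sR^m$. We call it a chart at $a_*$.

\emph{Step 2: $\Gamma$ is uniformly Lipschitz.} Every $\psi\in\Gamma$ preserves
\[
D(a,a'):=\max_{z,b,b'}\Delta c_z(b,b';a,a').
\]
The ratio $D(a,a')/\|a-a'\|$ is bounded above, since $\gA$ is convex and the gradients of the costs are bounded. Each chart satisfies $\|\Phi(a)-\Phi(a')\|_\infty\le D(a,a')$, so the ratio is bounded away from zero near each point of the diagonal. Off the diagonal it is continuous, and positive by ($\ast$). By compactness it is bounded away from zero everywhere. Hence there is $M\ge1$ such that every $\psi\in\Gamma$ is $M$-Lipschitz.

\emph{Step 3: derivatives.} Let $\psi\in\Gamma$, with partner $\phi$. Let $a_*\in\gA$ and let $\Phi$ be a chart at $\psi(a_*)$. The pair $(\phi,\psi)$ sends $\Delta c$ to some $\Delta c_z$. Therefore, on $\gA$,
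\[
\Phi\circ\psi=\Psi+\text{const},\qquad
\Psi(a):=\big(c_z(\phi^{-1}b_j,a)-c_z(\phi^{-1}b_j',a)\big)_{j=1}^m .
\]
So near $a_*$, the map $\psi$ is the restriction of the $C^1$ map $\Phi^{-1}(\Psi+\text{const})$, even when $a_*$ is on the boundary. Since $\inte\gA$ is dense in $\gA$, the Jacobian $J\psi$ is well defined and continuous on $\gA$ and obeys the chain rule. It is invertible because $\psi^{-1}\in\Gamma$, and $\|J\psi\|\le M$.

For all $\psi$ that fix $a_*$ we can use the same chart, and $J\psi(a)=J\Phi(\psi(a))^{-1}J\Psi(a)$ near $a_*$. The maps $J\Psi$ that can occur are uniformly bounded and equicontinuous, because $\nabla_ac_z(b,a)$ is continuous on a compact set. Also $\|\psi(a)-a_*\|\le M\|a-a_*\|$. So there is $r=r(a_*)>0$ such that
\begin{equation}\label{eq:equi}
\|J\psi(a)-J\psi(a_*)\|\le\tfrac12
\quad\text{whenever }\psi\in\Gamma,\ \psi(a_*)=a_*,\ \|a-a_*\|\le r .
\end{equation}

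\emph{Step 4: if $\psi(a_*)=a_*$ and $J\psi(a_*)=I$, then $\psi$ is the identity.} Every iterate $\psi^j$ lies in $\Gamma$, fixes $a_*$ and has Jacobian $I$ there. Let $\|a-a_*\|\le r/M$ and $\xi=\psi(a)-a$. The segment from $a$ to $\psi(a)$ lies in $\gA$, within distance $r$ of $a_*$. Integrating $J\psi^j$ along it and using \eqref{eq:equi} gives
\[
\langle\psi^{j+1}(a)-\psi^j(a),\xi\rangle\ge\tfrac12\|\xi\|^2\qquad(j\ge0).
\]
The left sides telescope and $\gA$ is bounded, so $\xi=0$. Thus $\psi$ is the identity near $a_*$. The set $\{a:\psi(a)=a,\ J\psi(a)=I\}$ is therefore open in $\gA$. It is also closed and nonempty, so it is all of $\gA$.

\emph{Step 5: corners.} Let $T_a=\{t(a'-a):t\ge0,\ a'\in\gA\}$ be the tangent cone at $a$. It is closed because $\gA$ is a polytope. Taking difference quotients shows that $J\psi(a)T_a\subseteq T_{\psi(a)}$, and the same inclusion for $\psi^{-1}$ gives equality. The vertices are exactly the points whose tangent cone contains no line. So $\Gamma$ acts on the finite set of pairs formed by a vertex and an extreme ray of its tangent cone.

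Suppose $\psi$ acts trivially, and let $a_*$ be a vertex. Each extreme ray of $T_{a_*}$ is an eigendirection of $J\psi(a_*)$ with a positive eigenvalue. This eigenvalue is $1$, since $\|J\psi(a_*)^j\|\le M$ for all $j\in\mathbb Z$. The extreme rays span $\sR^m$, so $J\psi(a_*)=I$, and $\psi$ is the identity by Step 4. Hence the action is faithful and $\Gamma$ is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{First statement.} The claim about $\hat f$ is \eqref{eq:v}. By \eqref{eq:predictive} with $n=0$, the frame $x_1$ has the same law under the truth and the model started from $x_0=x$. So does the pair $(\hat f(x,x_1),x_1)$. This pair is $(v_x(a_0),g(x,a_0,\eps))$ under the truth and $(\hat a_0,\hat g(x,\hat a_0,\hat\eps))$ under the model. Conditioning on its first entry shows that $g(x,v_x^{-1}(\hat a),\eps)$ and $\hat g(x,\hat a,\hat\eps)$ have the same law for almost every $\hat a$. Both laws are weakly continuous in $\hat a$, so this holds for every $\hat a$.

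For the other two statements it suffices to show that $\{v_x:x\in\gX_0\}$ is finite. Indeed, by \eqref{eq:v} each set $\{x\in\gX_0:v_x=v\}$ is closed in $\gX_0$, and a partition of a connected space into finitely many nonempty closed sets has only one part.

\emph{Second statement.} For quadratic costs with matrices $C$ and $\hat C$, the identity \eqref{eq:conj} is
\[
(b-b')^\top C(a-a')=(w_xb-w_xb')^\top\hat C\,(v_xa-v_xa').
\]
By Lemma~\ref{lem:state}, the vectors $w_xb-w_xb'$ span $\sR^m$. Choosing a basis among them expresses $v_xa-v_xa'$ as a linear function of $a-a'$. So $v_x$ is one of the finitely many affine symmetries of $\gA$. Those of the box are the signed permutations.

\emph{Third statement.} By Assumption~\ref{ass:onto}, $U_x=\gA$. We claim that $w_x$ is onto. For $b\in\gA$, take a transition $(y,x)$ with $y\in\gX_0$ and $f(y,x)=b$. It lies in both $I_x$ and $O_y$, so $w_x(b)=v_y(b)$. As $v_y$ is a homeomorphism, $w_x(b)$ is an interior point exactly when $b$ is. Hence $w_x(\inte\gA)=w_x(\gA)\cap\inte\gA$. This set is open by invariance of domain, and closed in $\inte\gA$ by compactness, so it equals $\inte\gA$. Thus $w_x(\gA)=\gA$, and $w_x$ is a homeomorphism.

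By Lemma~\ref{lem:match} and \eqref{eq:conj}, the pair $(w_x,v_x)$ maps $\{\Delta\hat c_{\hat z}:\hat z\in\hat\gZ\}$ onto $\{\Delta c_z:z\in\gZ\}$, for every $x\in\gX_0$. Fix $x_*\in\gX_0$. Then $(w_{x_*}^{-1}\circ w_x,\ v_{x_*}^{-1}\circ v_x)$ maps the second set onto itself. So $v_{x_*}^{-1}\circ v_x\in\Gamma$, which is finite by Proposition~\ref{prop:rigid}.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}

Put $\kappa=e^{-K}$ and $\alpha=\sqrt{\kappa/3}$. Under a $K$-regular law, the Lebesgue density of one coordinate given the others lies in $[\kappa/2,1/(2\kappa)]$. Its conditional variance is therefore at least $\alpha^2$. Consequently,
\begin{equation}\label{eq:sep}
\text{any two of the $2m$ variables $\pm a_i$ are at distance at least $\alpha$ in $L^2$.}
\end{equation}
We need two lemmas. The first says that close distributions have close likelihood ratios.

\begin{lemma}\label{lem:ratio}
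Let $P,P',\hat P,\hat P'$ be probability measures with $dP=e^{l}dP'$ and $d\hat P=e^{\hat l}d\hat P'$. If $l\le2K$ and $|l-\hat l|\le B$, then
\[
\int(l-\hat l)^2\,dP\le2(2+B)^2\big(H^2(P,\hat P)+e^{2K}H^2(P',\hat P')\big).
\]
\end{lemma}

\begin{proof}
Take densities $q,q',\hat q,\hat q'$ with respect to a common measure, and let $k=l-\hat l$. Then
$\sqrt q-e^{k/2}\sqrt{\hat q}=e^{l/2}(\sqrt{q'}-\sqrt{\hat q'})$. The quantity $\sqrt q\,(1-e^{-|k|/2})$ equals
\[
(\sqrt q-\sqrt{\hat q})-e^{-k/2}(\sqrt q-e^{k/2}\sqrt{\hat q})\ \text{ if }k\ge0,\qquad
(\sqrt q-e^{k/2}\sqrt{\hat q})-e^{k/2}(\sqrt q-\sqrt{\hat q})\ \text{ if }k<0 .
\]
So it is at most $|\sqrt q-\sqrt{\hat q}|+e^K|\sqrt{q'}-\sqrt{\hat q'}|$. Now use $|k|\le(2+|k|)(1-e^{-|k|/2})$, square and integrate.
\end{proof}

The second says that an affine map which nearly carries one regular law to another is nearly a signed permutation. Its proof uses the facets of the box, not its vertices, which keeps the dependence on $m$ polynomial.

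\begin{lemma}\label{lem:cube}
Let $a,\hat a$ be random points of $[-1,1]^m$. Suppose the law of $a$ is $K$-regular, and the law of $\hat a$ is within Hellinger distance $\eta$ of a $K$-regular law $\hat\pi$. If $\sE\|a-Y(\hat a)\|^2\le\eta^2$ for some affine map $Y$, then $\min_S\sE\|\hat a-Sa\|^2\lesssim m^5\eta^{4/3}$.
\end{lemma}

\begin{proof}
By taking limits we may assume $\eta>0$. Define $t$ by $t^3=200\eta^2/\kappa^2$. We must bound the error by a multiple of $m^5t^2$. Since $\|\hat a-Sa\|^2\le4m$, we may assume that $m^2t$ is below a small constant depending on $K$. In particular $\eta\le t\le1/4$.

Fix $i$ and write $Y_i=\theta_0+\sum_{j\ge1}\theta_j\hat a_j$. After a signed permutation of the coordinates of $\hat a$, we have $\theta_1\ge\dots\ge\theta_m\ge0$. Chebyshev's inequality gives $\sP(|Y_i-a_i|\ge t)\le\kappa^2t/200$. Also $a_i\le1$ and $\sP(a_i\ge1-t)\ge\kappa t/2$. For events determined by $\hat a$, each of $\sP$ and $\hat\pi$ is at most twice the other plus $2\eta^2$. With $E=\{|Y_i-1|\le2t\}$, these facts give
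\begin{equation}\label{eq:edge}
\hat\pi(Y_i\ge1+t)\le\kappa^2t/50,\qquad\hat\pi(E)\ge\kappa t/5 .
\end{equation}
The same bounds hold for $-Y_i$. So the range of $Y_i$ on the box, which has length $2\sum_{j\geq1}\theta_j$, contains $[-1+2t,1-2t]$. Hence $\theta_1\ge1/(2m)$.

\emph{Only one coefficient is large.} Suppose $m\ge2$ and $\theta_2>0$. For $j=1,2$, let $E_j=E\cap\{\theta_j(1-\hat a_j)\ge6t\}$. Consider a chord of the box that is parallel to axis $j$ and meets $E_j$. The set $E$ occupies a length at most $4t/\theta_j$ of it, and $Y_i\ge1+t$ on its final stretch of length $3t/\theta_j$. By regularity and Fubini's theorem,
\[
\hat\pi(E_j)\le\frac{4}{3\kappa}\,\hat\pi(Y_i\ge1+t)\le\frac{\kappa t}{20}.
\]
On $E\setminus(E_1\cup E_2)$ we have $1-\hat a_j<6t/\theta_j$ for both $j$. This event has probability at most $9t^2/(\kappa^2\theta_1\theta_2)$, and at least $\kappa t/10$ by \eqref{eq:edge}. So $\theta_1\theta_2\le90t/\kappa^3$. In all cases,
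\[
\bar\theta:=\sum_{j\ge2}\theta_j\lesssim m^2t .
\]

\emph{The large coefficient is close to $1$.} Since $E$ is nonempty, $\theta_0+\theta_1\ge1-2t-\bar\theta$. For a bound in the other direction, suppose $\zeta:=\theta_0+\theta_1-1-t-\bar\theta$ is positive. Then $Y_i\ge1+t$ whenever $\hat a_1\ge1-\zeta/\theta_1$. By \eqref{eq:edge}, $\frac\kappa2\min(2,\zeta/\theta_1)\le\kappa^2t/50$, so $\zeta\le\theta_1t$. Applying the same reasoning to $-Y_i$, we get
\[
|\theta_1\pm\theta_0-1|\le\bar\theta+2t+\theta_1t .
\]
This gives first $\theta_1\le2$, and then $|\theta_0|+|\theta_1-1|\lesssim m^2t$. So $|Y_i-\hat a_1|\lesssim m^2t$ on the box.

Returning to the original coordinates, each $a_i$ is within $O_K(m^2t)$ in $L^2$ of some $\pm\hat a_{j(i)}$. By \eqref{eq:sep} and the smallness of $m^2t$, the map $i\mapsto j(i)$ is injective. It therefore defines a signed permutation, and summing over $i$ gives the bound $O_K(m^5t^2)$.
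\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}, first statement]
Write $h(u)=H(P_u,\hat P_u)$, $b=f(u)$, $a=f(x_1,x_2)$ and $\hat a=\hat f(x_1,x_2)$. The only term of $\log\pi(a\mid x,b)$ that involves both $a$ and $b$ is $b^\top Ca$. Move $a_i$ from $-1$ to $1$, and compare the changes in $\log\pi$ at $b$ and at $-b$. This gives $4|(Cb)_i|\le2K$ for all $b\in\gA$. So every row of $C$ has $\ell_1$ norm at most $K/2$, and the same holds for $\hat C$. In particular $\lambda\sigma\le K/2$.

\emph{Step 1: given $u$, the action is nearly affine in the code.} Fix a coordinate $i$. Given $u$, draw $u'=(x_0',x_1)$ from the conditional law of $u$ given $x_1$ and $(b_j)_{j\ne i}$. Then $u'$ has the same law as $u$. Moreover $f(u)-f(u')$ is a multiple $\xi$ of the $i$-th basis vector, with $|\xi|\le2$ and $\sE[\xi^2\mid u]\ge\sigma^2$.

We have $P_u(dx_2)=\pi(a\mid x_1,b)R_{x_1}(dx_2)$, and likewise with hats. Hence $dP_u=e^{l(a)}dP_{u'}$ and $d\hat P_u=e^{\hat l(\hat a)}d\hat P_{u'}$, where
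\[
l(a)=\xi\,(Ca)_i+l_0,\qquad\hat l(\hat a)=(\hat f(u)-\hat f(u'))^\top\hat C\hat a+\hat l_0,
\]
and $l_0,\hat l_0$ depend only on $(u,u')$. The oscillations of $l$ and $\hat l$ on $\gA$ are at most $2K$ and $2Km$. Each is the logarithm of a ratio of continuous probability densities, so it vanishes somewhere. Thus $|l|\le2K$ and $|\hat l|\le2Km$, and Lemma~\ref{lem:ratio} gives
\[
\int(l(a)-\hat l(\hat a))^2\,dP_u\lesssim m^2\big(h(u)^2+h(u')^2\big).
\]
Let $\sE'$ denote expectation over $u'$ alone. The function $Z_i(\hat a):=\sE'[\xi(\hat l(\hat a)-l_0)]/\sE'[\xi^2]$ is affine, and by the Cauchy--Schwarz inequality
\[
\big((Ca)_i-Z_i(\hat a)\big)^2=\Big(\frac{\sE'[\xi(l(a)-\hat l(\hat a))]}{\sE'[\xi^2]}\Big)^2\le\sigma^{-2}\,\sE'\big(l(a)-\hat l(\hat a)\big)^2 .
\]
Do this for every $i$, and set $Y_u=C^{-1}(Z_1,\dots,Z_m)^\top$. Then
\[
\eta(u)^2:=h(u)^2+\int\|a-Y_u(\hat a)\|^2dP_u
\quad\text{satisfies}\quad
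\sE\,\eta(u)^2\lesssim\frac{m^3\bar h^2}{\lambda^2\sigma^2}.
\]

\emph{Step 2: given $u$, the code is nearly a signed permutation of the action.} Let $e_S(u)^2=\int\|\hat a-Sa\|^2dP_u$ and $e=\min_Se_S$. The law of $\hat a$ under $\hat P_u$ is $\hat\pi(\cdot\mid x_1,\hat f(u))$, which is $K$-regular. Its law under $P_u$ is within Hellinger distance $h(u)$ of this one. By Lemma~\ref{lem:cube} and Jensen's inequality,
\[
\sE\,e^2\lesssim m^5\,\sE\,\eta^{4/3}\lesssim m^7\Big(\frac{\bar h^2}{\lambda^2\sigma^2}\Big)^{2/3}.
\]

\emph{Step 3: one signed permutation serves for most $u$.} By condition (iv), each $e_S$ is $\sqrt2L$-Lipschitz. By \eqref{eq:sep}, $e_S+e_{S'}\ge\alpha$ for $S\ne S'$. Let $\chi_S$ be $2-6e_S/\alpha$, clipped to $[0,1]$. At each $u$, at most one $S$ has $e_S\le\alpha/3$, and all other $\chi_S$ vanish near $u$. If $e(u)<\alpha/6$, the remaining one equals $1$ near $u$. So, with $q:=\sP(e\ge\alpha/6)\lesssim\sE e^2$, condition (iii) gives
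\[
\sum_S\Var\chi_S\le C_P\,\sE\sum_S|\nabla\chi_S|^2\lesssim C_PL^2q .
\]
On the other hand, $\sum_S\sE\chi_S^2\ge1-q$ and $\sum_S\sE\chi_S\le1$. Hence $\sum_S\Var\chi_S\ge1-q-\max_S\sE\chi_S$. For a maximizing $S$ we obtain
\[
\sP(\chi_S=0)\le1-\sE\chi_S\lesssim(1+C_PL^2)\,\sE e^2 .
\]
Where $\chi_S>0$ we have $e_S=e$, and everywhere $e_S^2\le4m$. So $\sE e_S^2\lesssim m(1+C_PL^2)\sE e^2$, which is the claimed bound.

\emph{Step 4: maximum likelihood.} We use the standard argument, with densities taken relative to the sum of the kernels $\hat P_u$ over $\gM$. For one clip, the square root of the likelihood ratio between a model and the truth has expectation $1-\bar h^2/2$. By Markov's inequality, the model has likelihood at least that of the truth with probability at most $e^{-n\bar h^2/2}$. A union bound over $\gM$ concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}, second statement]
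The hypothesis is $\mathrm{err}(\hat f)\le\alpha^2/16$. For each $i$, select among the $2m$ candidates $\pm\hat a_j$ the one with the least empirical squared error as a predictor of $a_i$. The candidate given by the best $S$ has risk at most $\alpha^2/16$. Any other candidate is within $\alpha/4$ in $L^2$ of one of the variables $\pm a_{i'}$ other than $a_i$. By \eqref{eq:sep}, its risk is at least $9\alpha^2/16$. The losses lie in $[0,4]$, so Hoeffding's inequality and a union bound over $2m^2$ pairs give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}, third statement]
We use Le Cam's two-point method, with two models whose actions differ by a shift that depends on the background. All implicit constants below are absolute.

Let $0<\theta\le1/8$. Choose a smooth $\chi:[-1,1]\to[0,1]$ with $\chi=1$ on $[-1+4\theta,1-4\theta]$, $\chi(\pm1)=0$ and $|\chi'|\le1/(2\theta)$. For $s\in[0,1]$, put
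\[
\psi_s(\zeta)=\zeta+s\theta\chi(\zeta),\qquad k_s(\zeta)=\psi_s(\zeta)-s\theta .
\]
Then $\psi_s$ is a diffeomorphism of $[-1,1]$ with slope in $[1/2,3/2]$. Frames are $x=(s,y)\in[0,1]\times\sR/4\mathbb Z$, embedded in $\sR^3$ as a cylinder. The background $s$ is static, and $y_{t+1}=y_t+\zeta_t$ with $\zeta_t\in[-1,1]$. The variables $s,y_0,\zeta_0$ are independent and uniform. In model $j\in\{0,1\}$, the action is $a_t=\psi_{js}(\zeta_t)$, and the conditional density of $\zeta_1$ is proportional to $\exp(k_{js}(\zeta_0)k_{js}(\zeta_1))$. Let $f_j$ be the corresponding IDM, extended continuously to all pairs of frames.

\emph{Assumption~\ref{ass:quant} holds.} The policy of model $j$ is proportional to
\[
\exp(ab-js\theta a)\big/\psi_{js}'(\psi_{js}^{-1}(a)).
\]
It has the form \eqref{eq:policy} with $C=1$, and it is $4$-regular. Given $x_1$, $\zeta_0$ is uniform, so (ii) holds with $\sigma^2=1/12$. The law of $u$ is a Lipschitz image of the uniform law on a product of two intervals and a circle, which gives (iii). The conditional density of $\zeta_1$ is bounded above and below and is Lipschitz in $(s,\zeta_0)$, uniformly in $\theta$. So its quantile function is Lipschitz in $(s,\zeta_0)$, and hence in $u$. Since $\psi_s(\zeta)$ is Lipschitz in $(s,\zeta)$, this gives (iv).

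\emph{The models are hard to distinguish.} Let $Z=k_s(\zeta_0)k_s(\zeta_1)-\zeta_0\zeta_1$. Then $|Z|\le3\theta$, and $Z=0$ unless $\max(|\zeta_0|,|\zeta_1|)>1-4\theta$, an event of probability $O(\theta)$. With expectations under model $0$, the divergence between the laws of one clip is
\[
\sE\big[\log\sE[e^Z\mid u]-Z\big]\le\sE[e^Z-1-Z]\le\sE Z^2=O(\theta^3).
\]
Take $\theta$ to be a small constant times $n^{-1/3}$. By Pinsker's inequality, the laws of $n$ clips are then within total variation $1/2$.

\emph{The actions are far apart.} The $L^2$ norms under the two models are equivalent. In either of them, $f_1-f_0=s\theta\chi(\zeta_1)$ has norm of order $\theta$, and $f_1+f_0$ has norm of order $1$. So, for a small enough $c_0$, no function has $\mathrm{err}<c_0n^{-2/3}$ under both models. The two events on which an estimator achieves this error are thus disjoint. Their probabilities under the respective models sum to at most $3/2$, so one of them is at most $3/4$.
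\end{proof}

\end{document}
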